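# Multiplayer Combinatorial Bandits Under Full Asymmetry: Learnable Feasible Sets and the Minimax Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multiplayer combinatorial bandits in which each of $M$ players sees only its own action and reward, and an infeasible joint action gives every player zero. We classify all feasible sets by their minimax regret, which is $0$, $\tilde\Theta(\sqrt T)$ or $\Theta(T)$. Sublinear regret is possible exactly when the feasible set is downward closed around some default joint action. When each player owns one arm, every such set admits regret $\tilde O(M^{3/2}\sqrt T)$. We prove a matching $\Omega(M^{3/2}\sqrt T)$ lower bound for every bounded-degree interference graph without isolated vertices, even with shared randomness. A centralized learner achieves $\tilde O(M\sqrt T)$, so decentralization costs a factor $\sqrt M$ in the leading term. The lower bound rests on a new converse for broadcast channels with feedback.

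**Keywords:** multi-agent learning, combinatorial bandits, information asymmetry, minimax regret, broadcast channels.

## 1 Introduction

In a combinatorial bandit, a learner repeatedly pulls a feasible set of arms and collects the sum of their rewards (Gai et al., 2012). In wireless networks these arms belong to different devices. Each device decides whether to transmit and measures only its own throughput, while interference constraints bind the whole network.

The paper *Multiplayer Combinatorial Bandits Under Information Asymmetry* (Anonymous, n.d.) models this situation. It states regret bounds of order $M^{3/2}\sqrt{T\log T}$, up to additive terms, when the players share either their rewards (Problem A) or their actions (Problem B). When they share neither (Problem C), it states only a gap-dependent bound. It asks whether Problem C admits gap-independent $\tilde O(\sqrt T)$ regret, whether $M^{3/2}$ is tight, and how the need for coordination depends on the feasible set.

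These lead to one question: *which constraints can players learn to satisfy optimally from their own rewards alone, and at what cost?*

**Our Contribution**

**(1) A classification of all feasible sets.** For any number $K$ of arms per player, Problem C is learnable if and only if the feasible set is *star-shaped* (Definition 2). Every such set admits regret $\tilde O(M^{3/2}\sqrt{K\min\{K,M\}T})$. The algorithm is deterministic and needs no assumption on gaps or ties. Its regret does not depend on the number of feasible actions.

**(2) The minimax rate of the 0–1 problem.** For $K=1$, the worst-case rate over learnable sets is $\tilde\Theta(M^{3/2}\sqrt T)$. Disjoint conflicting pairs already attain it. Thus implicit communication cannot reduce Problem C to the centralized problem at a lower-order cost.

**(3) The source of the difficulty.** Both lower bounds come from arms that seldom or never pay. If every arm pays a nonzero reward with probability at least a known constant, then every feasible set admits the centralized rate, up to logarithms and a lower-order term.

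## 2 Related Works

**Combinatorial Bandits** A single learner that observes every pulled arm has regret $\tilde O(M\sqrt{KT})$ in our notation (Kveton et al., 2015). For bounded rewards the logarithm can be removed (Audibert et al., 2014).

**Information Asymmetry** The three feedback models originate in Chang et al. (2022), where every player samples the reward of the joint action. In the combinatorial version (Anonymous, n.d.), which is the closest work to ours, a player in Problem C samples only its own summand. Ledford and Regli (2026) also study feedback censored by infeasibility, with explicit communication and a known lower bound on success probabilities.

**Multiplayer Bandits with Collisions** Boursier and Perchet (2019) communicate through deliberate collisions, and Shi et al. (2020) treat unobserved collisions as a Z-channel. Huang et al. (2022) remove the dependence on the smallest mean by screening for an arm good enough to signal on. We borrow all three ideas. Gan (2026) obtains square-root regret against oblivious adversaries. In these works the arms are common to all players, so everyone can listen on one good arm. Our players may own no good arm, and the available signals depend on an arbitrary feasible set.

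**Broadcast Channels with Feedback** With long packets, feedback greatly increases the capacity of an erasure broadcast channel (Wang, 2012; Gatzianas et al., 2013). Lemma 7 shows that no comparable gain exists in our channel when each receiver wants one bit and sees only its own output. Its proof joins the past of one output to the future of another, as in the sum identity of Csiszár and Körner (1978).

## 3 Preliminaries

**Problem Structure** Player $m\in[M]$ chooses $a_m\in\{0,1,\dots,K\}$, where $0$ means abstaining. The players know their own indices, the horizon $T$, and the feasible set $\mathcal F\subseteq\{0,\dots,K\}^M$. We put the all-zero action in $\mathcal F$, which changes no reward or observation.

Arm $(m,k)$ has a draw $X_{m,k}(t)$ in each round $t$. All draws are independent, and those of one arm are identically distributed and 1-subGaussian with mean $\mu_{m,k}\in[0,1]$. Set $X_{m,0}=0$ and $\mu_{m,0}=0$, and write
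$$\mu_a=\sum_m\mu_{m,a_m},\qquad \mu^*=\max_{a\in\mathcal F}\mu_a,\qquad \Delta_a=\mu^*-\mu_a\mathbf 1\{a\in\mathcal F\}\in[0,M].$$

**Information Asymmetry** When $a$ is played in round $t$, player $m$ receives and observes only
$$X_{m,a_m}(t)\,\mathbf 1\{a\in\mathcal F\}. \tag{1}$$

**Remark 1** Equation (1) reads Problem C as saying that a player observes the reward it actually receives. If it saw its draw even in infeasible rounds, its behavior could not depend on the other players. Then even $\mathcal F=\{00,10,01\}$ would be unlearnable: the regrets under the deterministic rewards $(1,0)$, $(0,1)$ and $(1,1)$ would sum to at least $T$.

**Problem Variants** The *0–1 problem* has $K=1$. The *joint arm problem* allows any $K$.

**Regret** Let $R_T=\mathbb E\sum_{t\le T}\Delta_{a(t)}$. The minimax regret $R_T^*(\mathcal F)$ is the infimum over strategies of the supremum of $R_T$ over reward distributions. Our lower bounds allow shared randomness and use rewards in $\{0,1\}$.

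**Default Actions** For $S\subseteq[M]$, let $(b_S,d_{-S})$ be the joint action that follows $b$ on $S$ and $d$ elsewhere.

**Definition 2** A joint action $d$ is a *center* of $\mathcal F$ if
$$(b_S,d_{-S})\in\mathcal F\quad\text{for all } b\in\mathcal F \text{ and all nonempty } S\subseteq\{m:b_m\ne0\}.$$
The set $\mathcal F$ is *star-shaped* if it has a center. It is *trivial* if some $a\in\mathcal F$ satisfies $b_m\in\{0,a_m\}$ for all $b\in\mathcal F$ and all $m$.

A trivial set has center $a$. Budget, matching and interference constraints have the all-zero action as a center.

## 4 The 0–1 Problem

Identify a joint action with the set of players that pull. The *core* of $\mathcal F$ is the intersection of its maximal sets.

### 4.1 Which Feasible Sets Can Be Learned

**Theorem 3** *Let $K=1$. If every set that contains the core and lies inside a feasible set is itself feasible, then*
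$$R_T^*(\mathcal F)\le C M^{3/2}\sqrt T\,\log^2(2MT)$$
*for a universal constant $C$. Otherwise $R_T^*(\mathcal F)\ge 2^{-M}T$.*

This is the case $K=1$ of Theorem 8 below. For example, "at most $r$ players pull" is learnable, while "exactly $r$ players pull" is not when $2\le r<M$.

**Remark 4** Take $\mathcal F=\{000,110,001\}$ with deterministic rewards $(1,0,0)$ or $(0,0,1)$. Each instance has a unique optimum with gap $1$. Player 2 sees only zeros, but must pull in the first instance and abstain in the second. The two regrets therefore sum to at least $T$. So under own-reward feedback, the polylogarithmic bound in Theorem 7 of Anonymous (n.d.) needs an additional hypothesis.

### 4.2 The Cost of Full Asymmetry

An *induced matching* in a graph is a set of disjoint edges with no other edge between their endpoints.

**Theorem 5** *Let $\mathcal F$ be the family of independent sets of a graph on $[M]$ that has an induced matching of $2n$ edges. For every $T\ge n\geq 1$,*
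$$R_T^*(\mathcal F)\ge \frac{n^{3/2}\sqrt T}{136}.$$

**Corollary 6** *Fix $D$. For graphs with all degrees between $1$ and $D$, and for $T\ge M\ge 8D^2$,*
$$R_T^*(\mathcal F)=\tilde\Theta(M^{3/2}\sqrt T).$$

The proofs are in Appendix B. In the hard instance, $n$ players own arms of mean $\epsilon$, and each must learn whether to yield to its neighbor. Remaining ignorant costs about $n\epsilon T$. Informing one such player takes about $1/\epsilon$ infeasible rounds, each of which costs about $n$. Informing them one at a time thus costs $n^2/\epsilon$. The two costs balance at $n^{3/2}\sqrt T$.

The difficulty is to show that nothing is much better than informing them one at a time. All of them can listen at once, and they can report what they heard to the others. The following lemma handles every such protocol.

**Lemma 7 (One bit per receiver)** *Let $B_1,\dots,B_n$ be uniform signs and let $Z_j(t)$, for $j\in[n]$ and $t\in[T]$, be Bernoulli$(\epsilon)$ variables, all independent, with $0<\epsilon\le1/16$. Let $\chi_t\in\{0,1\}$ be any function of all the signs and of all $Z_j(s)$ with $s<t$. Put*
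$$V_j=(\chi_tZ_j(t))_{t\le T},\qquad J=\sum_{t\le T}(1-\chi_t).$$
*Then*
$$\sum_{j=1}^n\mathbb E\Big[\mathbb E[B_j\mid V_j]^2\Big]\le1100\,\epsilon\,\mathbb E J.$$

The proof, in Appendix A, introduces a fictitious receiver that hears four times as often as a real one but gives no feedback. We replace its output by that of receiver $j$, one round at a time. The errors of all $nT$ replacements are charged to the information received by this single fictitious receiver.

## 5 The Joint Arm Problem

### 5.1 Classification

**Theorem 8** *Let $M,K,T\ge1$ and $\kappa=\min\{K,M\}$.*

1. *If $\mathcal F$ is trivial, then $R_T^*(\mathcal F)=0$.*
2. *If $\mathcal F$ is star-shaped and not trivial, then*
$$c_{\mathcal F}\sqrt T\le R_T^*(\mathcal F)\le C M^{3/2}\sqrt{K\kappa T}\,\log^2(2MKT),$$
*where $c_{\mathcal F}>0$ depends only on $\mathcal F$ and $C$ is universal. Algorithm 3 attains the upper bound.*
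3. *If $\mathcal F$ is not star-shaped, then $R_T^*(\mathcal F)\ge T/(K+1)^M$.*

We describe the algorithm next. The proofs for this section are in Appendix C.

### 5.2 Algorithmic idea

Fix a center $d\in\mathcal F$; Lemma 15 shows that one exists. Call $a$ *regular* if $a_m\in[K]\cup\{d_m\}$ for all $m$. Definition 2 gives the *reset property*: a feasible regular action stays feasible when any of its coordinates are reset to $d$.

A *move* is an arm $e=(m,k)$ with $k\ne d_m$ such that $(k,d_{-m})\in\mathcal F$. We identify a feasible regular action with its set of moves. By the reset property, these sets form a downward-closed family.

A player listens by making a move and waiting for a nonzero reward. Moves that pay too seldom to listen on are also worth little, so they are set aside. To save time, listeners are scheduled in groups.

**Lemma 9** *The moves can be partitioned into groups $E_1,E_2,\dots$ with integer weights $s_i\in[1,M]$ such that, writing $s(e)=s_i$ for $e\in E_i$:*

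- *(a) every subset of a group with at most one move per player is feasible;*
- *(b) every feasible set $A$ of moves has $\sum_{e\in A}1/s(e)\le H:=1+\ln M$;*
- *(c) $\sum_i s_i\le M\kappa$.*

The algorithm runs in phases $\lambda=1,2,\dots$ with parameters
$$\Lambda=\lceil4\ln(2MKT)\rceil,\quad \gamma=1+\sqrt{2\Lambda},\quad \ell_i=\Big\lfloor\frac{\Lambda s_i2^\lambda}{M}\Big\rfloor,\quad \beta_\lambda=33\gamma HM2^{-\lambda}.$$
In each phase, player $m$ privately marks some of its moves as *audible*. Its allowed set $L_m$ consists of $d_m$ and the arms of these moves. The player is *active* if $L_m\ne\{d_m\}$, and it then picks one audible move to listen on.

The first subroutine tells all active players whether a joint action is feasible. It relies on one observation: an infeasible action stays infeasible when listeners join it, so replaying it broadcasts the answer.

---
**Algorithm 1** `Test`$(x)$

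**Require:** $x\in\prod_mL_m$, where each player knows its own coordinate. Players with $x_m\ne d_m$ are *movers*.

1. Play $x$ for $\max_i\ell_i$ rounds. A mover answers "feasible" if and only if it sees a nonzero reward.
2. For each group $E_i$, play as follows for $\ell_i$ rounds.
   - A mover plays $d_m$ if it answered "feasible", and $x_m$ otherwise.
   - An active non-mover whose listening move is in $E_i$ makes that move. It answers "feasible" if and only if it sees a nonzero reward in these rounds.
   - Every other player plays $d_m$.

---

The next two lemmas hold on a good event $G$, defined in Appendix A, which has probability at least $1-1/(MT)$.

**Lemma 10** *On $G$, every active player answers `Test`$(x)$ correctly.*

Each player holds scores $v_m(k)$, with $v_m(0)=0$. Write $v(a)=\sum_mv_m(a_m)$. The *table* of player $m$ lists $L_m$ and the scores on $L_m$. The players cannot simply take turns publishing their tables, since a player may have no way to cause infeasibility. The second subroutine asks for a table only when its owner obstructs a candidate action. The obstruction itself provides the channel.

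---
**Algorithm 2** `Maximize`

Let $Q=\emptyset$ be the set of players with published tables. For each target arm $e\in[M]\times[K]$ in turn, let $u$ be the scores $v$ with $\beta_\lambda$ added to arm $e$, and proceed as follows.

1. Let $b$ be the lexicographically first maximizer of $\sum_{m\in Q}u_m(b_m)$ over $b\in\mathcal F$ with $b_m\in L_m$ on $Q$ and $b_m=d_m$ off $Q$. Each $m\notin Q$ privately picks $c_m\in\arg\max_{L_m}u_m$.
2. For $0\le i\le M$, let $x^i$ be $b$ with coordinate $m$ changed to $c_m$ for every $m\notin Q$ with $m\le i$.
3. Run `Test`$(x^M)$. If it is feasible, set $a^e=x^M$, with each player storing its own coordinate, and go to the next target. Keep $Q$.
4. Otherwise, use `Test` in a binary search to find $i$ with $x^{i-1}\in\mathcal F$ and $x^i\notin\mathcal F$.
5. Player $i$ publishes its table with one `Test` per bit, choosing its coordinate so that the tested action is $x^{i-1}$ or $x^i$. Add $i$ to $Q$ and return to step 1.

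---

**Lemma 11** *On $G$, `Maximize` uses at most*
$$N_\lambda=MK+M\big(1+\lceil\log_2M\rceil+K(\lambda+1)\big)$$
*tests in phase $\lambda$. For each $e=(m,k)$, the action $a^e$ maximizes $v(a)+\beta_\lambda\mathbf 1\{a_m=k\}$ over $\mathcal F\cap\prod_jL_j$.*

The scores are lower confidence bounds. The bonus $\beta_\lambda$ is large enough to force the sampling of any allowed arm that an optimal action needs.

---
**Algorithm 3** `mCombinatorialLCB-C`

Set all scores to $0$. For $\lambda=1,2,\dots$, until round $T$:

1. **Screen.** Play each move $e\in E_i$ for $\ell_i$ rounds, with all other players at $d$. Its owner marks it audible for this phase if at least $5\Lambda$ rewards are nonzero.
2. **Coordinate.** Run `Maximize` in a window of exactly $N_\lambda$ tests, playing $d$ in unused rounds.
3. **Sample.** For each arm $e$, play $a^e$ for a segment of $\kappa4^\lambda$ rounds.
4. **Update.** Reset all scores to $0$. If player $m$ pulled $k$ in the segment of $(m,k)$, with average reward $\widehat\mu$, set $v_m(k)$ to the largest multiple of $2^{-\lambda}$ in $[0,1]$ that is at most $\widehat\mu-\sqrt{2\Lambda}\,2^{-\lambda}$, if one exists.

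---

The timetable is fixed in advance. An inactive player plays $d_m$ throughout steps 2 and 3, and needs no messages. A player whose run of `Maximize` fails plays $d_m$ for the rest of the phase; this happens only outside $G$.

### 5.3 Arms That Pay Often

**Theorem 12** *Suppose the players know $p>0$ such that $\mathbb P(X_{m,k}(t)\ne0)\ge p$ for every arm. Then for every $\mathcal F$, star-shaped or not, a deterministic algorithm achieves*
$$R_T=\tilde O\big(M\sqrt{KT}+M^3K^2/p\big).$$

Gaussian and Beta rewards have $p=1$. The algorithm shares statistics whenever a sample count doubles, as Shi et al. (2021) do in the collision model. The additional step is to show that the players whose choices interact can always signal to one another.

## 6 Conclusions and Future Work

One combinatorial condition decides whether Problem C can be learned, and every learnable feasible set admits $\tilde O(\sqrt T)$ regret. With one arm per player, the worst-case rate over these sets is $M^{3/2}\sqrt T$ up to logarithms, a factor $\sqrt M$ above the centralized rate.

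We have not determined the joint dependence on $M$ and $K$ when both are large. The exact logarithmic factors, and the dependence on $M$ for each individual star-shaped set, also remain open.

## A Important Lemmas

### A.1 Proof of Lemma 7

All variables take finitely many values, and mutual information is in nats. Let $\mathcal H_t$ be generated by the signs $B$ and by all $Z_j(s)$ with $s\le t$, so $\chi_t$ is $\mathcal H_{t-1}$-measurable. Let $Z'(t)$ be i.i.d. Bernoulli$(4\epsilon)$, independent of $(B,Z)$. The fictitious receiver sees $W_t=\chi_tZ'(t)$.

**Step 1: the information budget.** Mutual information is at most the expected divergence of the conditional law from any fixed law. Comparing with the law of $Z'$ gives
$$I(W;B,Z)\le\mathbb EJ\cdot\ln\frac1{1-4\epsilon}\le\frac{16}3\,\epsilon\,\mathbb EJ.$$
The signs are independent, and $Z_1(t),\dots,Z_n(t)$ are independent given $\mathcal H_{t-1}$. Mutual information is superadditive over independent variables, so the chain rule yields
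$$\sum_jI(W;B_j)+\sum_{j,t}I_{j,t}\le\frac{16}3\,\epsilon\,\mathbb EJ,\qquad I_{j,t}:=I(W_{>t};Z_j(t)\mid\mathcal H_{t-1}). \tag{2}$$

**Step 2: interpolation.** Fix $j$ and define
$$\Phi_t=\mathbb E\Big[\mathbb E[B_j\mid V_j(1),\dots,V_j(t),W_{>t}]^2\Big],\qquad 0\le t\le T.$$
Then $\Phi_T$ is the $j$-th term in the lemma, and $\Phi_0\le2I(W;B_j)$ by Pinsker's inequality. We claim that
$$\Phi_t-\Phi_{t-1}\le200\,I_{j,t}. \tag{3}$$
Summing (3) over $t$ and $j$ and applying (2) proves the lemma, since $200\cdot16/3<1100$.

Fix $t$. Let $\mathcal G$ be generated by $V_j(1),\dots,V_j(t-1)$ and $W_{>t}$. Put $U=B_j-\mathbb E[B_j\mid\mathcal G]$, so that $|U|\le2$. For a $\{0,1\}$-valued $Y$ with $q_Y=\mathbb E[Y\mid\mathcal G]$, define
$$g(Y):=\mathbb E\big[\mathbb E[U\mid\mathcal G,Y]^2\,\big|\,\mathcal G\big]=\frac{\mathbb E[UY\mid\mathcal G]^2}{q_Y(1-q_Y)},$$
with the convention $0/0=0$. By orthogonality,
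$$\Phi_t-\Phi_{t-1}=\mathbb E\big[g(V_j(t))-g(W_t)\big]. \tag{4}$$
Since $|\mathbb E[UY\mid\mathcal G]|\le2\min\{q_Y,1-q_Y\}$, we also have $g(Y)\le8q_Y$.

**Step 3: comparing the two outputs.** Put $\xi=\mathbb E[\chi_t\mid\mathcal G]$ and $\alpha=\mathbb E[U\chi_t\mid\mathcal G]$. The variable $Z'(t)$ is independent of $(\mathcal G,B_j,\chi_t)$, so
$$g(W_t)\ge4\epsilon\alpha^2/\xi. \tag{5}$$
The variable $Z_j(t)$ need not be independent of $\mathcal G$, because the sender's later choices can depend on it. Define
$$\zeta=\mathbb E[Z_j(t)\mid\mathcal H_{t-1},W_{>t}],\qquad h=\mathbb E\big[\chi_t(\sqrt\zeta-\sqrt\epsilon)^2\,\big|\,\mathcal G\big].$$
Squared Hellinger distance is at most relative entropy, and $Z_j(t)$ is independent of $\mathcal H_{t-1}$. Therefore
$$\mathbb Eh\le\mathbb E\,\mathrm{kl}(\zeta,\epsilon)=I_{j,t}. \tag{6}$$

The $\sigma$-field generated by $\mathcal H_{t-1}$ and $W_{>t}$ contains $\mathcal G$ and determines $U$ and $\chi_t$. Hence
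$$q:=q_{V_j(t)}=\mathbb E[\chi_t\zeta\mid\mathcal G],\qquad \mathbb E[UV_j(t)\mid\mathcal G]=\mathbb E[U\chi_t\zeta\mid\mathcal G].$$
Let $y=\epsilon\xi$. The triangle and Cauchy–Schwarz inequalities for the seminorm $\mathbb E[\chi_tf^2\mid\mathcal G]^{1/2}$ give
$$|\sqrt q-\sqrt y|\le\sqrt h,\qquad \mathbb E\big[\chi_t|\zeta-\epsilon|\,\big|\,\mathcal G\big]\le\sqrt h\,(\sqrt q+\sqrt y).$$

If $y\le16h$, then $q\le25h$, and so $g(V_j(t))\le200h$.

If $y>16h$, then $\frac9{16}y\le q\le\frac{25}{16}y<\frac19$. It follows that $q(1-q)\ge y/2$ and that
$$|\mathbb E[U\chi_t\zeta\mid\mathcal G]|\le\epsilon|\alpha|+\tfrac92\sqrt{hy}.$$
Consequently,
$$g(V_j(t))\le\frac2y\Big(2\epsilon^2\alpha^2+\frac{81}2hy\Big)=\frac{4\epsilon\alpha^2}\xi+81h.$$

By (5), both cases give $g(V_j(t))\le g(W_t)+200h$. Together with (4) and (6), this proves (3). $\square$

### A.2 The Good Event

For an arm $e$, let $p_e=\mathbb P(X_e(t)\ne0)$. For a nonempty interval $I\subseteq[T]$, let $N_e(I)$ be the number of nonzero draws of $e$ in $I$, and let $\bar X_e(I)$ be the average draw. These include draws in rounds when $e$ is not pulled. Let $G$ be the event that, for all $e$ and $I$,
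$$\tfrac12p_e|I|-\Lambda<N_e(I)<2p_e|I|+\Lambda,\qquad|\bar X_e(I)-\mu_e|\le\sqrt{2\Lambda/|I|}.$$

**Lemma 13** $\mathbb P(G^c)\le1/(MT)$.

**Proof:** A binomial variable $N$ with mean $\nu$ satisfies $\mathbb E\exp(N)\le \exp(2\nu)$ and $\mathbb E\exp(-N)\le \exp(-\nu/2)$. By Markov's inequality, each count bound fails with probability at most $\exp(-\Lambda)$. The same is true of each subGaussian tail. A union bound gives $4MKT^2\exp(-\Lambda)\le1/(MT)$. $\square$

**Lemma 14** *On $G$, let $e\in E_i$ be screened in phase $\lambda$. If $e$ is audible, it has a nonzero draw in every interval $I\subseteq[T]$ of length at least $\ell_i$. Otherwise $\mu_e\le14\gamma M2^{-\lambda}/s_i$.*

**Proof:** If $e$ is audible, then $5\Lambda<2p_e\ell_i+\Lambda$. So $p_e\ell_i>2\Lambda$, and $N_e(I)>0$.

Otherwise $p_e\ell_i<12\Lambda$, also when $\ell_i=0$. Thus $p_e(\ell_i+1)\le13\Lambda$, which gives $p_e\le13M2^{-\lambda}/s_i$. From $X\le\gamma\mathbf 1\{X\ne0\}+(X-\gamma)_+$ and $\mu_e\le1$,
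$$\mu_e\le\gamma p_e+\int_{\sqrt{2\Lambda}}^\infty \exp(-z^2/2)\,dz\le\gamma p_e+\exp(-\Lambda).$$
Every phase that starts has $2^\lambda\le2T$, so $\exp(-\Lambda)\le2^{-\lambda}\le M2^{-\lambda}/s_i$. $\square$

### A.3 Centers

**Lemma 15** *A star-shaped $\mathcal F$ has a center $d\in\mathcal F$. For this center, every instance has a regular optimal action.*

**Proof:** Suppose a center $d$ is infeasible. Then $d_m\ne0$ for some $m$. No feasible action uses the arm $(m,d_m)$, since otherwise $S=\{m\}$ would give $d\in\mathcal F$. If a player $i\ne m$ pulled in some feasible action, then $S=\{i\}$ would give a feasible action using $(m,d_m)$. So only player $m$ pulls in feasible actions, and the all-zero action is a feasible center.

Now let $d\in\mathcal F$ be a center. Replace the zero coordinates of an optimal action by those of $d$. The result is regular and feasible, and it is optimal because the means are nonnegative. $\square$

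## B Proofs for the 0–1 Problem

### B.1 Proof of Theorem 3

By Theorem 8, it suffices to show that the stated condition is equivalent to being star-shaped. If the condition holds, the core is a center.

Conversely, let $d$ be a center, viewed as a set. We may assume $\mathcal F\ne\{\emptyset\}$. Every maximal $A\in\mathcal F$ has $A\cup d\in\mathcal F$, so $d\subseteq A$. Hence $d$ lies in the core. Any nonempty $S$ that contains the core and lies inside a feasible set then satisfies $S=S\cup d\in\mathcal F$. The empty set is feasible by convention. $\square$

### B.2 Proof of Theorem 5

Number the matching edges $1,\dots,2n$, and call their endpoints *first* and *second*. Let $\epsilon=\frac1{17}\sqrt{n/T}$, and draw independent uniform signs $B_1,\dots,B_n$. Assign rewards as follows.

- On edge $j\le n$, the first player's arm always pays $(1+B_j)/2$. The second player's arm pays $Z_j(t)\sim\text{Bernoulli}(\epsilon)$.
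- On edge $j>n$, the first player's arm always pays $1$.
- All other arms pay $0$.

Since the matching is induced, an optimal action takes the better endpoint of each edge. Let $\bar R$ be the regret averaged over $B$. By conditioning on the players' randomness, it suffices to bound $\bar R$ for deterministic strategies.

Let $\chi_t=\mathbf 1\{a(t)\in\mathcal F\}$. This is a function of $B$ and the earlier draws, so Lemma 7 applies. Each infeasible round loses the reward of the edges $j>n$. Therefore
$$\bar R\ge n\,\mathbb EJ. \tag{7}$$

Say that edge $j\le n$ *errs* in a round if its second player pulls while $B_j=1$, or abstains while $B_j=-1$. An edge that errs earns at least $\epsilon$ less than its optimal mean reward, whether or not the round is feasible. No edge ever earns more than its optimal mean reward. Hence $\Delta_{a(t)}$ is at least $\epsilon$ times the number of errors in round $t$.

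The second player of edge $j$ observes its own action multiplied by $V_j(t)$. By induction, all its actions are functions of $V_j$. With $u_j=\mathbb E[B_j\mid V_j]$, its error probability in any round is therefore at least
$$\tfrac12\,\mathbb E(1-|u_j|)\ge\tfrac14(1-\mathbb Eu_j^2).$$
Lemma 7 and (7) now give
$$\bar R\ge\frac{\epsilon T}4\big(n-1100\,\epsilon\,\mathbb EJ\big)\ge\frac{\epsilon Tn}4-\frac{275\,\epsilon^2T}n\,\bar R.$$
Since $275\epsilon^2T/n=275/289<1$, we conclude that $\bar R\ge\epsilon Tn/8=n^{3/2}\sqrt T/136$. $\square$

### B.3 Proof of Corollary 6

The graph has at least $M/2$ edges. Choosing one edge for an induced matching rules out at most $2D^2$ edges, including itself. A greedy choice thus yields at least $M/(4D^2)$ edges. Apply Theorem 5 with $n=\lfloor M/(8D^2)\rfloor$. Theorem 3 gives the upper bound. $\square$

## C Proofs for the Joint Arm Problem

### C.1 The Subroutines

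**Proof of Lemma 9:** If $K\ge M$, use one group per player, with weight $M$. All three properties are immediate.

Otherwise, let $E_i$ be a largest feasible set among the moves not yet grouped, and let $s_i=|E_i|$. Properties (a) and (c) are clear. For (b), we use the greedy set cover argument (Chvátal, 1979). List $A$ as $e_1,\dots,e_r$ in the order in which its moves were grouped. When the group of $e_l$ was chosen, the feasible set $\{e_l,\dots,e_r\}$ was available. So $s(e_l)\ge r-l+1$, and the sum is at most $1+\frac12+\dots+\frac1r\le H$. $\square$

**Proof of Lemma 10:** By Lemma 14, all movers answer correctly in step 1.

If $x$ is feasible, the movers return to $d$. The action in block $i$ is then a subset of $E_i$ with at most one move per player. It is feasible by Lemma 9(a), so each listener sees a nonzero reward by Lemma 14.

If $x$ is infeasible, the movers replay it. The action in block $i$ is regular, and resetting the listeners turns it into $x$. By the reset property it is infeasible, so the listeners see only zeros. $\square$

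**Proof of Lemma 11:** By Lemma 10 and induction, the active players agree on the target, on $Q$, on the published tables and on the state of the search. An inactive player's coordinate is $d_m$ in every tested action. So every player knows its own coordinate in every test.

We have $x^0=b\in\mathcal F$. If $x^M\notin\mathcal F$, the search finds $i$ within $\lceil\log_2M\rceil$ tests. The actions $x^{i-1}$ and $x^i$ differ only in coordinate $i$. Hence $i\notin Q$, player $i$ is active, and it alone controls the outcomes of the tests in step 5.

Each of the $K$ entries of a table is either "not allowed" or a multiple of $2^{-(\lambda-1)}$ in $[0,1]$, so it takes at most $\lambda+1$ bits. Step 3 succeeds $MK$ times. It fails at most $M$ times in total, because each failure enlarges $Q$. This gives the bound $N_\lambda$.

Finally, let $a\in\mathcal F\cap\prod_mL_m$. Resetting $a$ outside $Q$ gives a candidate in step 1, so $\sum_{m\in Q}u_m(a_m)\le\sum_{m\in Q}u_m(b_m)$. Also $u_m(a_m)\le u_m(c_m)$ for $m\notin Q$. Thus $x^M$ is a maximizer whenever it is feasible. $\square$

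### C.2 The Upper Bounds in Theorem 8

Part 1 holds because the action $a$ in Definition 2 is optimal in every instance. For part 2, fix a regular optimal action $a^*$.

**Lemma 16** *On $G$, the following hold in every phase that reaches its sampling step.*

- *(i) Every $a^e$ is feasible and has $\Delta_{a^e}\le2\beta_\lambda$.*
- *(ii) If $k=a_m^*$ is nonzero and lies in $L_m$, then player $m$ pulls $k$ in the segment of $(m,k)$.*

**Proof:** Feasibility follows from Lemma 11. So the rewards seen in sampling segments are the true draws. By the definition of $G$, the scores used in phase $\lambda$ satisfy $0\le v_m(k)\le\mu_{m,k}$. If $(m,k)$ was pulled in its own segment of phase $\lambda-1$, then also
$$\mu_{m,k}-v_m(k)\le(2\sqrt{2\Lambda}+1)2^{-(\lambda-1)}\le4\gamma2^{-\lambda}. \tag{8}$$

We use induction on $\lambda$. Obtain $a^\circ$ from $a^*$ by resetting the moves that are not audible in phase $\lambda$. Then $a^\circ\in\mathcal F\cap\prod_mL_m$. We claim that
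$$\mu^*-v(a^\circ)=\sum_m\big(\mu_{m,a_m^*}-v_m(a_m^\circ)\big)<\beta_\lambda. \tag{9}$$
For $\lambda=1$, the sum is at most $M<\beta_1$. For $\lambda\ge2$, there are three kinds of terms.

- If $a_m^*=0$, the term is zero.
- If $a_m^*\ne0$ lies in $L_m$ in both phases $\lambda-1$ and $\lambda$, the term is at most $4\gamma2^{-\lambda}$, by (8) and (ii) for phase $\lambda-1$.
- Otherwise $e=(m,a_m^*)$ is a move that was not audible in one of these phases. By Lemma 14, the term is at most $\mu_e\le28\gamma M2^{-\lambda}/s(e)$.

By Lemma 9(b), the sum is at most $32\gamma HM2^{-\lambda}<\beta_\lambda$. This proves (9).

Lemma 11 gives $\mu_{a^e}\ge v(a^e)\ge v(a^\circ)-\beta_\lambda>\mu^*-2\beta_\lambda$, which proves (i). In the situation of (ii), $a^\circ$ receives the bonus for target $(m,k)$, so its objective exceeds $\mu^*$ by (9). Any feasible action without that arm has objective at most $\mu^*$. Hence the maximizer uses the arm. $\square$

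We now add up the regret. If $T<MK\kappa$, then $R_T\le MT\le M^{3/2}\sqrt{K\kappa T}$. Assume therefore that $T\ge MK\kappa$. By Lemma 13, the event $G^c$ contributes at most $1$.

By Lemma 9(c), a test in phase $\lambda$ lasts at most $2\sum_i\ell_i\le2\Lambda\kappa2^\lambda$ rounds. There are $N_\lambda=O(MK\Lambda)$ tests, and screening lasts at most $MK\Lambda2^\lambda$ rounds. Each of these rounds costs at most $M$. On $G$, sampling costs at most $MK\kappa4^\lambda\cdot2\beta_\lambda$ by Lemma 16. Since $\gamma H=O(\Lambda^{3/2})$, the whole phase costs
$$O(M^2K\kappa\Lambda^22^\lambda).$$

The last phase that starts satisfies $MK\kappa4^{\lambda-1}\le T$. Summing the geometric series gives
$$R_T=O\Big(M^2K\kappa\Lambda^2\sqrt{T/(MK\kappa)}\Big)=O\big(M^{3/2}\sqrt{K\kappa T}\,\Lambda^2\big).\qquad\square$$

### C.3 The Lower Bounds in Theorem 8

**Linear regret.** Suppose $\mathcal F$ has no center. For each joint action $d$, choose $b\in\mathcal F$ and a nonempty $S\subseteq\{m:b_m\ne0\}$ with $(b_S,d_{-S})\notin\mathcal F$. In instance $\nu_d$, the arms $(m,b_m)$ with $m\in S$ always pay $1$, and all other arms pay $0$. Its optimal value is $|S|$.

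Fix the players' randomness. Let $z(t)$ be the joint action in round $t$ when every player has seen only zeros. In $\nu_d$, the players outside $S$ see only zeros, so they follow $z(t)$. In a round with $z(t)=d$, either the players in $S$ do not play $b_S$, or the joint action is infeasible. Either way the round costs at least $1$.

The regret in $\nu_d$ is thus at least $\mathbb E\,|\{t:z(t)=d\}|$. These quantities sum to $T$ over the $(K+1)^M$ choices of $d$, which proves part 3.

**Square-root regret.** Suppose $\mathcal F$ is not trivial. Viewed as sets of pulled arms, its actions include two distinct maximal elements $a$ and $b$. Let $\delta=1/(M+2)$. Let $\theta^a$ assign mean $1-\delta$ to the arms of $a$ and mean $\delta$ to the other arms, and define $\theta^b$ likewise. Every other feasible action omits an arm of $a$, and $1-\delta>M\delta$. So $a$ is the unique optimum under $\theta^a$, and likewise $b$ under $\theta^b$.

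Let $\phi(s)$ be the optimal value under the means $(1-s)\theta^a+s\theta^b$. It is convex and piecewise linear. It equals the value of $a$ near $s=0$ and exceeds that value at $s=1$. Hence it has a kink at some $s_0\in(0,1)$: there is $c>0$ such that, for all small $r>0$,
$$\phi(s_0-r)+\phi(s_0+r)-2\phi(s_0)=cr.$$
The expected reward of any joint action is affine in $s$, and is at most $\phi(s_0)$ at $s_0$. Its gaps at $s_0-r$ and $s_0+r$ therefore sum to at least $cr$.

Use Bernoulli rewards. All means lie in $[\delta,1-\delta]$, so the relative entropy between the two full arrays of draws is $O(MKTr^2/\delta)$. Take $r=c'/\sqrt T$, with $c'>0$ small enough depending on $\mathcal F$. By Pinsker's inequality, the two laws of each $a(t)$ are within total variation distance $1/2$. The two regrets then sum to at least $crT/2=\Omega(\sqrt T)$. $\square$

### C.4 Proof of Theorem 12

Players that pull in no feasible action always abstain, and we ignore them. If no player remains, the regret is zero.

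**Decomposition.** For distinct players, draw an edge $i\to j$ if some $a\in\mathcal F$ with $a_j\ne0$ becomes infeasible when coordinate $i$ alone is changed. Let $\mathcal C$ be a strongly connected component with no incoming edge.

If $a\in\mathcal F$ and $a_{\mathcal C}\ne0$, the coordinates outside $\mathcal C$ can be changed one at a time without losing feasibility. So when $a_{\mathcal C}\ne0$, feasibility depends only on $a_{\mathcal C}$. Let $\mathcal F_{\mathcal C}$ be the nonempty set of nonzero feasible restrictions. Since the means are nonnegative,
$$\mu^*=\max_{a\in\mathcal F_{\mathcal C}}\sum_{m\in\mathcal C}\mu_{m,a_m}+\sum_{m\notin\mathcal C}\max_k\mu_{m,k}. \tag{10}$$

**Signaling.** To send a bit along an edge $i\to j$ in $\mathcal C$, the members of $\mathcal C$ play a fixed action witnessing the edge for $\lceil2\Lambda/p\rceil$ rounds. Player $i$ chooses whether to make it infeasible. On $G$, player $j$ reads the bit correctly, whatever the outsiders do. Using a spanning tree, any member can broadcast a bit to $\mathcal C$ in $O(M\Lambda/p)$ rounds.

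**Algorithm.** Each arm of $\mathcal C$ has a public index, initially $1$. In a *learning round*, the members play an action of $\mathcal F_{\mathcal C}$ with the largest sum of indices, breaking ties by a fixed rule. When an arm's number $n$ of learning pulls reaches a power of two, its owner broadcasts a new index. This index is $\widehat\mu+\sqrt{2\Lambda/n}$, clipped to $[0,1]$ and rounded up to a multiple of $1/T$. All members know the counts, so they know when broadcasts occur. Signaling takes at most a known number $\Gamma=O(M^2K\Lambda^3/p)$ of rounds.

Each outsider runs UCB on its own $K$ arms in all rounds, with confidence radius $\sqrt{2\Lambda/n}+\gamma\Gamma/n$.

**Regret.** Consider each arm's draws at its learning pulls if its owner is in $\mathcal C$, and at all its pulls otherwise. These draws are i.i.d. Except with probability $2MKT\exp(-\Lambda)\le1/(MT)$, the average of the first $n$ of them is within $\sqrt{2\Lambda/n}$ of the mean, for every arm and every $n$. We work on this event and on $G$. Their complements contribute at most $2$.

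After $n\ge1$ learning pulls, an arm's index lies between $\mu_e$ and $\mu_e+4\sqrt{\Lambda/n}+1/T$. The regret of $\mathcal C$ in a learning round is at most the total excess of the indices of the arms it pulls. There are at most $MK$ arms and $MT$ pulls, so by Cauchy–Schwarz these rounds cost $\mathcal C$ at most $O(MK+M\sqrt{KT\Lambda})$.

On $G$, every draw has absolute value at most $\gamma$. An outsider's observations differ from its draws in at most $\Gamma$ rounds, so its confidence radii are valid. Summing twice the radii bounds its regret by $O(K+\sqrt{KT\Lambda}+K\gamma\Gamma\Lambda)$.

The signaling rounds cost at most $M\Gamma$. By (10), the total is $\tilde O(M\sqrt{KT}+M^3K^2/p)$. $\square$
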